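# Global Optimality Analysis of Non-negative Latent Factor Models: A Sharp Threshold at Support Density One Half

Claude

*Autonomous unpublished manuscript*

***Abstract*—**A non-negative latent factor (NLF) model on a high-dimensional and sparse (HiDS) matrix is trained by local updates, and stationarity does not reveal how far the result is from a global optimum. This paper bounds that gap through the zero pattern of the trained factors. Consider data in $[0,1]$, regularization $\lambda>0$, latent dimension $d$, and any pattern of known entries. We prove that a) every local minimum in which each entity has at least $\rho d$ positive factors, with $\rho>1/2$, is within a factor $(1+1/(\lambda^2d))/(2\rho-1)$ of the global optimum, and b) the order $1/(2\rho-1)$ is best possible, so that no constant factor holds at $\rho=1/2$, even for arbitrarily large $d$. Entities below the required density add at most the fraction of known entries that they touch. The bound applies to the limit of the alternating multiplicative update from almost every positive initialization, provided that no denominator vanishes at the limit. With the same additive term, it yields a prediction guarantee under independent sampling from any distribution. The density is checked after training and is not guaranteed in advance.

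***Index Terms*—**Non-negative Latent Factor Analysis, High-Dimensional and Sparse Matrix, Multiplicative Update, Local Minimum, Global Optimality, Missing Data Estimation

## I. Introduction

A HIGH-DIMENSIONAL AND SPARSE (HiDS) matrix records the few interactions observed between two large sets of entities. A non-negative latent factor (NLF) model assigns a short non-negative vector of latent factors (LFs) to each entity and estimates the unknown interactions by inner products. The single latent factor-dependent, non-negative and multiplicative update (SLF-NMU) [2] adapts the rule of Lee and Seung [3] to train this model on the known entries alone.

Liu, Luo and Wang [1] study the convergence of SLF-NMU to a Karush-Kuhn-Tucker (KKT) point. In their Section V-C they leave open whether that point is a global optimum, a local optimum or a saddle. Related analyses give first-order [4], [5] or second-order [6] stationarity for variants of the update. They do not compare the objective value with the optimum.

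For signed factors such comparisons are known, both under assumptions on the measurements [9], [10] and for rank-constrained semidefinite programs with arbitrary data [11]. Non-negativity changes the situation. Non-negative factorization is NP-hard [7], and efficient algorithms rely on structure such as separability [8]. Zhang [12] shows that spurious local minima survive full observation and overparameterization, and concludes that different tools are needed. Hence the question is which local minima are good, and how to recognize them.

This paper shows that counting the positive LFs of each entity is enough to certify a local minimum. For data in $[0,1]$ and $\lambda>0$, its main contributions are

a) A proof that every local minimum of support density at least $\rho>1/2$ approximates the global optimum within $(1+1/(\lambda^2d))/(2\rho-1)$. This does not depend on the size, sparsity or imbalance of the matrix. A weaker bound covers sparser LFs whose supports overlap (Theorems 1, 2 and 4);

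b) A family of HiDS matrices showing that the order $1/(2\rho-1)$ and the threshold $1/2$ cannot be improved (Theorem 5); and

c) Consequences for the limit of alternating SLF-NMU, for almost every initialization and under a non-vanishing denominator condition (Theorem 3), and for the error on unknown entries under independent sampling (Theorem 6).

To our knowledge, no size-independent approximation ratio was previously known for such a class of local minima with arbitrary data and observation pattern.

Section II fixes the notation. Section III proves the upper bounds. Section IV treats sharpness and reconstruction. Section V discusses related results and limitations, and Section VI concludes.

## II. Preliminaries

### A. Problem Formulation

***Definition* 1.** Let $M$ and $N$ be disjoint finite entity sets. The known data form a list $\Lambda$ of $s$ entries $e=(m,n,y_e)$ with $m\in M$, $n\in N$ and $y_e\in[0,1]$. Repetitions are allowed. We write $\langle\cdot\rangle$ for the average over $\Lambda$, $\langle\cdot\rangle_i$ for the average over the entries containing entity $i$, and $p_i$ for the fraction of such entries. Entities with $p_i=0$ are left out of the optimization and receive the zero vector.

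Let $Z=(A,X)\ge0$ have rows $z_i\in\mathbb R^d$, written $a_m$ for $m\in M$ and $x_n$ for $n\in N$. With $\hat y_e=a_m\cdot x_n$ and $r_e=y_e-\hat y_e$, the objective is

$$F=L+\lambda\Omega,\qquad L(Z)=\langle r_e^2\rangle,\qquad \Omega(Z)=\langle|a_m|^2+|x_n|^2\rangle, \tag{1}$$

where $\lambda>0$. This is objective (3) of [1], multiplied by $2/s$. Other data ranges, and unequal positive constants $\lambda_A,\lambda_X$, reduce to (1) by rescaling.

Let $F_{\min}$ be the global minimum of (1). We compare with the stronger benchmark

$$\mathrm{OPT}(\mu)=\inf_{Z^*}\{L(Z^*)+\mu\Omega(Z^*)\},$$

where $Z^*$ ranges over real factors of any sign and any dimension. This is the value of a convex weighted trace-norm problem [14]. Clearly

$$\mathrm{OPT}(\mu)\le(\mu/\lambda)\,\mathrm{OPT}(\lambda)\le(\mu/\lambda)F_{\min}\qquad(\mu\ge\lambda). \tag{2}$$

### B. The SLF-NMU Algorithm

Let $i'$ denote the other entity of an entry containing $i$, and put

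$$g^+_{ik}=\langle\hat y_ez_{i'k}\rangle_i+\lambda z_{ik},\qquad g^-_{ik}=\langle y_ez_{i'k}\rangle_i,\qquad g=g^+-g^-.$$

Then $\partial F/\partial z_{ik}=2p_ig_{ik}$. One iteration applies

$$z_{ik}\leftarrow z_{ik}\,\frac{g^-_{ik}+\delta}{g^+_{ik}+\delta} \tag{3}$$

first to all of $A$, and then to all of $X$ using the new $A$. For $\delta=0$ this is SLF-NMU in alternating order. A constant $\delta>0$ guards against division by zero, similarly to [4].

### C. Second-order Points and Their Supports

***Definition* 2.** A point $Z\ge0$ is a *KKT point* if $g_{ik}\ge0$ and $z_{ik}g_{ik}=0$ for all $i,k$. It is a *second-order point* if, in addition, the Hessian of $F$ is positive semidefinite on the directions that change only positive LFs.

Every local minimum is a second-order point.

***Definition* 3.** Let $\sigma_i\in\{0,1\}^d$ indicate the positive coordinates of $z_i$. The *density* of entity $i$ and the *overlap* of entry $e$ are

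$$\rho_i=\sigma_i\cdot\sigma_i/d,\qquad q_e=\sigma_m\cdot\sigma_n/d.$$

Let $\beta_\rho(Z)$ be the fraction of known entries with $\min(\rho_m,\rho_n)<\rho$.

For a fixed $Z$, define a quadratic form on $\mathbb R^M\times\mathbb R^N$ by

$$S(u,v)=\lambda\langle u_m^2+v_n^2\rangle-2\langle r_eu_mv_n\rangle .$$

Let $z^k$ denote the $k$th column of $Z$. Expanding the square in (1) gives, for every $Z'$ of the same size,

$$F(Z')-F(Z)=\langle(\hat y'_e-\hat y_e)^2\rangle+\sum_{k=1}^d\big(S(z'^k)-S(z^k)\big). \tag{4}$$

## III. Global Optimality Analysis of the Non-negative Latent Factor Model

### A. Density above One Half

***Theorem* 1.** Let $Z$ be a second-order point of (1), let $K=\max_i|z_i|^2$, and let $1/2<\rho\le1$. Then $K\le1/(4\lambda)$, and

$$F(Z)\le\mathrm{OPT}(\lambda_\rho)+\beta_\rho(Z),\qquad \lambda_\rho=\frac{\lambda+2K/(\rho d)}{2\rho-1}. \tag{5}$$

In particular,

$$F(Z)\le\frac{1+1/(\lambda^2d)}{2\rho-1}\,F_{\min}+\beta_\rho(Z). \tag{6}$$

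Each column of $Z$ controls the residual only on the rectangle where that column is positive. The proof combines these $d$ local bounds into one global bound.

***Definition* 4.** For a function $W$ on $\Lambda$, let $\|W\|$ be the least $\kappa\ge0$ such that

$$2\langle W_eu_mv_n\rangle\le\kappa\langle u_m^2+v_n^2\rangle\quad\text{for all real }u,v. \tag{7}$$

This is a seminorm. Summing over coordinates shows that (7) also holds for vectors $u_m,v_n$, with inner products and squared lengths. Applying this to $u_m\phi_m$ and $v_n\psi_n$ gives

$$\|W_e\,(\phi_m\cdot\psi_n)\|\le\gamma\|W\|\quad\text{whenever all }|\phi_m|^2,|\psi_n|^2\le\gamma. \tag{8}$$

***Lemma* 1.** At a KKT point, $K\le1/(4\lambda)$, and every real function $y^\circ$ on $\Lambda$ satisfies

$$F(Z)\le\langle(y_e-y^\circ_e)^2\rangle+2\langle r_ey^\circ_e\rangle. \tag{9}$$

***Proof of Lemma* 1.** Summing $z_{ik}g_{ik}=0$ over $k$ gives

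$$\lambda|z_i|^2=\langle(y_e-\hat y_e)\hat y_e\rangle_i\le1/4.$$

Multiplying the equality by $p_i$ and summing over $i$ gives $\lambda\Omega=2\langle r\hat y\rangle$. Therefore

$$\langle(y-y^\circ)^2\rangle\ge L+2\langle r(\hat y-y^\circ)\rangle=F-2\langle ry^\circ\rangle.\qquad■$$

***Lemma* 2.** At a second-order point, all real $u,v$ satisfy

$$2\langle r_eq_eu_mv_n\rangle\le\big\langle(\lambda\rho_m+2K/d)u_m^2+(\lambda\rho_n+2K/d)v_n^2\big\rangle. \tag{10}$$

***Proof of Lemma* 2.** Perturb only column $k$, in the direction $(\sigma_{mk}u_m,\sigma_{nk}v_n)$. This changes only positive LFs. By (4), the Hessian condition reads

$$2\langle r_e\sigma_{mk}\sigma_{nk}u_mv_n\rangle\le\lambda\langle\sigma_{mk}u_m^2+\sigma_{nk}v_n^2\rangle+\langle(\sigma_{mk}u_mx_{nk}+\sigma_{nk}v_na_{mk})^2\rangle .$$

The last term is at most $2\langle u_m^2x_{nk}^2+v_n^2a_{mk}^2\rangle$. Averaging over $k$ gives (10). ■

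It remains to remove the factor $q_e$ from (10). This is where the threshold appears.

***Proof of Theorem* 1.** Call an entity *dense* if $\rho_i\ge\rho$, and call an entry dense if both of its entities are. Let $r^\circ$ equal $r$ on dense entries and zero elsewhere. For dense $i$ put

$$w_i=(\sigma_i/\rho_i-\mathbf 1)/\sqrt d,$$

and put $w_i=0$ otherwise. Direct expansion gives $|w_i|^2\le1/\rho-1$, and $w_m\cdot w_n=q_e/(\rho_m\rho_n)-1$ on dense entries. Hence

$$r^\circ_e=\frac{r^\circ_eq_e}{\rho_m\rho_n}-r^\circ_e\,(w_m\cdot w_n), \tag{11}$$

where the first term is read as zero on the other entries.

Apply (10) to the functions equal to $u_m/\rho_m$ and $v_n/\rho_n$ on dense entities and zero elsewhere. This bounds the seminorm of the first term of (11) by $\lambda/\rho+2K/(\rho^2d)$. Bounding the second term by (8), we obtain

$$\|r^\circ\|\le\frac\lambda\rho+\frac{2K}{\rho^2d}+\Big(\frac1\rho-1\Big)\|r^\circ\|.$$

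The last coefficient is less than one exactly when $\rho>1/2$. Rearranging gives

$$\|r^\circ\|\le\lambda_\rho. \tag{12}$$

Now take any $Z^*$. Let $y^\circ_e=a^*_m\cdot x^*_n$ on dense entries and $y^\circ_e=0$ elsewhere. Since $y_e^2\le1$, we have $\langle(y-y^\circ)^2\rangle\le L(Z^*)+\beta_\rho$. By (12),

$$2\langle ry^\circ\rangle=2\langle r^\circ_e\,a^*_m\cdot x^*_n\rangle\le\lambda_\rho\Omega(Z^*).$$

Thus (9) yields (5). Finally, $2K/(\rho d)\le1/(\lambda d)$, so (6) follows from (2). ■

***Corollary* 1.** If a local minimum $Z$ has at least one strictly positive column, then $F(Z)\le(1+1/(\lambda^2d))F_{\min}$.

***Proof of Corollary* 1.** Suppose that $z^1>0$. Let $\Theta$ be the skew-symmetric $d\times d$ matrix with $\Theta_{1k}=1=-\Theta_{k1}$ for $k\ge2$ and zeros elsewhere. For small $t>0$, the point $Ze^{t\Theta}$ is strictly positive, is close to $Z$, and has the same objective. It is therefore a local minimum too. Apply (6) to it with $\rho=1$. ■

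### B. Sparser LFs with Overlapping Supports

Below density one half, a weaker bound survives if most positive known entries have overlap bounded away from zero.

***Theorem* 2.** Let $Z$ be a second-order point, and suppose that $\bar\lambda=\lambda+1/(2\lambda d)\le1$. Let $q_0>0$, and let $Z^*$ be any real factorization whose values on $\Lambda$ lie in $[0,1]$. Then

$$F(Z)\le L(Z^*)+\big(8\Omega(Z^*)+2\big)\bar\lambda^{\,8q_0/(1+8q_0)}+2\langle y_e\mathbf 1\{q_e<q_0\}\rangle. \tag{13}$$

***Proof of Theorem* 2.** Lemmas 1 and 2 give $\|rq\|\le\bar\lambda$. Put $f_i=(\sigma_i-\frac14\mathbf 1)/\sqrt d$. Expansion gives $|f_m+f_n|^2=2q_e+\frac14$. For a standard Gaussian vector $\xi$ and $t\ge0$, it follows that

$$e^{-tq_e}=e^{t/8}\,\mathbb E\cos\big(\sqrt t\,\xi\cdot f_m+\sqrt t\,\xi\cdot f_n\big).$$

The cosine of a sum is an inner product of two unit vectors, one depending on each summand. Hence (8) gives $\|rqe^{-tq}\|\le e^{t/8}\bar\lambda$. Integrating over $0\le t\le T$, we obtain

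$$\|r(1-e^{-Tq})\|\le8e^{T/8}\bar\lambda .$$

Let $y^*_e=a^*_m\cdot x^*_n$. Since $\hat y_e\ge0$ and $y^*_e\in[0,1]$, we have $r_ey^*_e\le y_e$. Therefore

$$2\langle ry^*\rangle\le8e^{T/8}\bar\lambda\,\Omega(Z^*)+2e^{-Tq_0}+2\langle y\mathbf 1\{q<q_0\}\rangle .$$

Choose $T=8\ln(1/\bar\lambda)/(1+8q_0)$ and apply (9). ■

### C. The Limit of an SLF-NMU Algorithm

The next theorem connects these bounds with training. We include a proof of convergence because [1] infers it from vanishing successive differences, which is not sufficient.

***Theorem* 3.** Let $\delta\ge0$. If $\delta=0$, assume that every entity has a positive known entry.

a) From every positive initialization, the iterates of (3) converge to a KKT point $Z^\infty$.

b) Outside a Lebesgue null set of initializations, the following holds. If all denominators $g^+_{ik}+\delta$ are positive at $Z^\infty$, which is automatic for $\delta>0$, then $Z^\infty$ is a second-order point.

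The proof has two steps. They adapt the Łojasiewicz method [16] and the saddle-avoidance method [17].

*1) Convergence to a KKT point.*

***Proof of Theorem* 3(a).** The iterates stay positive. For a change $\Delta$ of the positive LFs in $A$, the Cauchy-Schwarz inequality gives $(\Delta_m\cdot x_n)^2\le\hat y_e\sum_kx_{nk}\Delta_{mk}^2/a_{mk}$. This is the majorization of [3]:

$$\langle(\Delta_m\cdot x_n)^2\rangle_m+\lambda|\Delta_m|^2\le\sum_kg^+_{mk}\Delta_{mk}^2/a_{mk}. \tag{14}$$

Rule (3) takes $\Delta_{mk}=-a_{mk}g_{mk}/(g^+_{mk}+\delta)$. Since $F$ is quadratic in $A$, this half-step lowers $F$ by at least

$$\sum_{m,k}p_m\frac{a_{mk}g_{mk}^2}{g^+_{mk}+\delta}\ \ge\ \lambda\sum_{m,k}p_m\Delta_{mk}^2,$$

where we used $g^+_{mk}\ge\lambda a_{mk}$. The same holds for $X$.

As $F$ is coercive, the iterates and half-step points lie in a bounded set. There $g^+$ is bounded and $g$ is Lipschitz. With $G=\sum z_{ik}g_{ik}^2$, we conclude that for some $c>0$,

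$$F(Z^t)-F(Z^{t+1})\ge c\big(|Z^{t+1}-Z^t|^2+G(Z^t)\big). \tag{15}$$

Let $\bar Z$ be a cluster point, so that $F(Z^t)\downarrow F(\bar Z)$. After substituting $z_{ik}=\zeta_{ik}^2$, the objective is a polynomial whose squared gradient norm is at most $16G$. The Łojasiewicz gradient inequality [16] thus gives $\theta\in(0,1)$ and $C$ such that

$$|F(Z)-F(\bar Z)|^\theta\le C\sqrt{G(Z)} \tag{16}$$

for all $Z\ge0$ near $\bar Z$. Put $\varphi_t=(F(Z^t)-F(\bar Z))^{1-\theta}$. By concavity, (15) and (16),

$$|Z^{t+1}-Z^t|\le C'(\varphi_t-\varphi_{t+1}) \tag{17}$$

whenever $Z^t$ is near $\bar Z$. Start from a time at which $|Z^t-\bar Z|$ and $\varphi_t$ are both small. Then (17) keeps all later iterates near $\bar Z$ and bounds their total length. Hence $Z^t\to\bar Z$, and (15) gives $G(\bar Z)=0$.

If $g_{ik}(\bar Z)<0$, then $\bar z_{ik}=0$, while the positive sequence $z^t_{ik}$ is eventually increasing. This is impossible, so $\bar Z$ is a KKT point. ■

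*2) Avoidance of negative curvature.*

Let $\Phi$ denote one full iteration. For $\delta=0$ its Jacobian is singular everywhere, so the following lemma does not assume invertibility.

***Lemma* 3.** Let $\Phi$ be an analytic self-map of the open positive orthant. Call $\bar Z$ *unstable* if $\Phi$ extends to a $C^1$ map near $\bar Z$ that fixes $\bar Z$ and whose Jacobian there has spectral radius above one. The initial points whose orbits converge to an unstable point form a null set.

***Proof of Lemma* 3.** The maximal rank of $D\Phi^t$ is non-increasing in $t$, so it equals a constant $\ell$ for all $t\ge t_0$. By analyticity, almost every $Z$ has $\operatorname{rank}D\Phi^t(Z)=\ell$ for all $t\ge t_0$. Call such a point generic. For generic $Z$,

$$\operatorname{im}D\Phi^{t+t_0}(Z)=\operatorname{im}D\Phi^{t_0}(\Phi^tZ). \tag{18}$$

Indeed, the chain rule gives the inclusion of the left side in the right side, whose dimension is at most $\ell$.

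Fix an unstable $\bar Z$ with Jacobian $J$. Split vectors as $v=v_1+v_2$ along the generalized eigenspaces of modulus $>1$ and $\le1$. Choose norms with $|Jv_1|\ge\gamma|v_1|$ and $|Jv_2|\le\gamma'|v_2|$, where $\gamma>\gamma'>1$. Let $\mathcal C$ be the open cone $\{|v_2|<|v_1|\}$.

On a small closed ball $U$ around $\bar Z$, the map $\Phi-J$ has an arbitrarily small Lipschitz constant. Thus $D\Phi$ maps $\mathcal C$ into itself throughout $U$. Moreover, if two points of $U$ differ by a vector of $\mathcal C$, so do their images, and the first component of the difference grows by a fixed factor above one. Two orbits that stay in $U$ therefore never differ by a vector of $\mathcal C$.

Let $E_t$ be the set of initial points whose orbits stay in $U$ from time $t$ on, and let $Z\in E_t$ be generic. By (18), some $v$ has $D\Phi^{t+t_0}(Z)v\in\mathcal C$. Then $Z+\eta v'\notin E_t$ for all $v'$ near $v$ and all small $\eta>0$. So $Z$ is not a density point of $E_t$, and $E_t$ is null by Lebesgue's density theorem. The interiors of countably many balls $U$ cover all unstable points, which proves the lemma. ■

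***Proof of Theorem* 3(b).** Let $\bar Z$ be a KKT point with positive denominators that is not a second-order point. It suffices to show that $\bar Z$ is unstable.

Both half-steps are analytic near $\bar Z$, fix it, and preserve the coordinate subspace of its positive LFs. On that subspace let $H$ be the Hessian of $F$. The Jacobian of $\Phi$ restricts to

$$J=(I-P_XH)(I-P_AH).$$

Here $P_A$ is diagonal, with entries $\bar z_{ik}/(2p_i(g^+_{ik}+\delta))$ on the coordinates of $A$ and zeros elsewhere, and $P_X$ is defined likewise.

Write $Q(v)=v^{\mathrm T}Hv$ and $v'=v-P_AHv$. By (14),

$$Q(v')\le Q(v)-(Hv)^{\mathrm T}P_AHv,\qquad Q(Jv)\le Q(v')-(Hv')^{\mathrm T}P_XHv'.$$

Since $|Hv'-Hv|\le C|P_AHv|$, these give $Q(Jv)\le Q(v)-c|Hv|^2$ for some $c>0$. Also $|Hv|^2\ge c'|Q(v)|$, where $c'$ is the least modulus of a non-zero eigenvalue of $H$. Taking $v$ with $Q(v)<0$, we get $Q(J^tv)\le(1+cc')^tQ(v)$. So $J$ has spectral radius above one. ■

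### D. Incorporation of Linear Biases

The biased NLF (BNLF) model of [1] uses $\hat y_e=a_m\cdot x_n+b_m+c_n$ with $b,c\ge0$. With a common regularization constant, it adds $\lambda\langle b_m^2+c_n^2\rangle$ to (1). Second-order points are defined as before, and densities refer to $A$ and $X$ only.

***Theorem* 4.** Every second-order point of the BNLF objective satisfies (6), with $F_{\min}$ the BNLF optimum and with $4\beta_\rho$ in place of $\beta_\rho$.

***Proof of Theorem* 4.** Since $0\le a_m\cdot x_n\le\hat y_e$, we still have $\lambda|z_i|^2=\langle r_e\,a_m\cdot x_n\rangle_i\le1/4$. Lemma 2 and (12) are unchanged. The KKT conditions give $\langle r\rangle_m\le\lambda b_m$, $\langle r\rangle_n\le\lambda c_n$, and

$$2\langle r\hat y\rangle=\lambda\Omega(A,X)+2\lambda\langle b_m^2+c_n^2\rangle .$$

Let $(A^*,X^*,b^*,c^*)$ be a global minimum, with loss $L^*$. Its own KKT conditions give $b^*,c^*\le1$. Let $y^\circ_e=b^*_m+c^*_n$, plus $a^*_m\cdot x^*_n$ if $e$ is dense. Then $\langle(y-y^\circ)^2\rangle\le L^*+4\beta_\rho$, and

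$$2\langle ry^\circ\rangle\le\lambda_\rho\Omega(A^*,X^*)+\lambda\langle b_m^2+c_n^2+b_m^{*2}+c_n^{*2}\rangle .$$

Insert these relations into $\langle(y-y^\circ)^2\rangle\ge L+2\langle r(\hat y-y^\circ)\rangle$. This gives $F\le(\lambda_\rho/\lambda)F_{\min}+4\beta_\rho$. ■

## IV. Sharpness and Reconstruction Ability

### A. Worst-case HiDS Matrices

***Theorem* 5.** Let $D\ge5$ be odd, and let $1/(12D)\le\lambda\le1/12$. There are arbitrarily large and arbitrarily sparse matrices, with known values in $[0,1]$ and no repeated entries, such that for every $d\in\{2D,3D,\dots\}$:

a) $F$ has a local minimum $Z$ in which every entity has density $\rho=\frac12+\frac1{2D}$;

b) $F(Z)\ge1/448$, whereas $F_{\min}\le\lambda$; and

c) from a non-empty open set of positive initializations, the limit of (3) has objective $F(Z)$.

For $\lambda=1/(12D)$ this gives

$$\frac{F(Z)}{F_{\min}}\ge\frac1{38(2\rho-1)}$$

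with $d$ arbitrarily large. Hence the factor $1/(2\rho-1)$ in (6) is optimal up to an absolute constant. Letting $D\to\infty$ shows that density at least one half guarantees no constant factor.

***Proof of Theorem* 5.** We first describe finitely many types of entities, and then replace each type by many entities.

*1) Types and LFs.* Write $D=2j+1$. Let $V$ be the family of $(j+1)$-subsets of $\{1,\dots,D\}$, with the uniform probability measure. Let $\chi_k$ be the indicator of $V_k=\{\omega\in V:k\in\omega\}$. Put $q(\omega,\omega')=|\omega\cap\omega'|/D$. It lies in $[1/D,\rho]$, where $\rho=(j+1)/D\le3/5$.

Rows and columns each have a *small* type and a *large* type for every $\omega\in V$. The LF vector of the large type lists the values $\chi_k(\omega)/\sqrt d$, each repeated $d/D$ times. That of the small type is $\epsilon$ times this vector. All densities equal $\rho$.

We use three symmetric operators on $L^2(V)$.

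- $\mathsf K$ averages over the $j+1$ sets $\omega'$ with $|\omega\cap\omega'|=1$, which are the neighbours of $\omega$ in a Kneser graph. If $k\notin\omega$, all of them contain $k$. If $k\in\omega$, exactly one does. Thus $\mathsf K\chi_k$ equals $1$ off $V_k$ and $1/(j+1)$ on $V_k$. The compression of $\mathsf K$ to $V_k$ has norm $1/(j+1)$.
- $\mathsf Q$ has kernel $q$. Two given elements lie in a random $\omega'$ with probability $\rho/2$. Thus $\mathsf Q\chi_k$ equals $\rho^2/2$ off $V_k$ and $\kappa_0=\rho(j+2)/(2D)$ on $V_k$.
- $\Pi$ is the orthogonal projection onto the span of the $\chi_k$, and $\pi$ is its kernel.

Put

$$\alpha=3\lambda-\frac1{8(j+1)}>0,\qquad b=\alpha+\kappa_0,\qquad b'=4\lambda-t-\epsilon^2\alpha .$$

We choose $t>0$ small, and then $\epsilon>0$ small.

*2) Known entries.* Table I lists seven classes, since each small-large line occurs in both orientations. Each class carries one seventh of the known entries, spread evenly over its pairs of types. The data are defined by $y=\hat y+r$. For small $t$ and $\epsilon$, they lie in $[0,1]$ and $|r|\le1$.

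TABLE I. CLASSES OF KNOWN ENTRIES

| Types | Pairs $(\omega,\omega')$ | $\hat y$ | $r$ |
|---|---|---|---|
| small, small | one common element | $\epsilon^2/D$ | $1/8$ |
| small, large | all | $\epsilon q$ | $-\epsilon q$ |
| small, large | $\omega=\omega'$ | $\epsilon\rho$ | $\epsilon b$ |
| large, large | $\omega=\omega'$ | $\rho$ | $b'$ |
| large, large | all | $q$ | $t\pi$ |

Replace each row type and each column type by a copy of $\mathbb Z_P$. For each class and each of its pairs of types, draw a list $\Gamma$ of independent uniform elements of $\mathbb Z_P$. Join row $x$ to the columns $x+\Gamma$. The list lengths are fixed integer multiples of $\lceil\ln^2P\rceil$, chosen to give the stated proportions.

As $P\to\infty$, with probability tending to one, all drawn elements are distinct and every non-trivial character has average of modulus at most $\lambda$ on every list. The second property follows from Hoeffding's inequality and a union bound, as for random Cayley graphs [18]. Fix such lists. The matrix has no repeated entries, and the known fraction is $O(\ln^2P/P)$.

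Split $u=\bar u+u^\circ$ and $v=\bar v+v^\circ$ into their means on each type and the remainders. By regularity,

$$S(u,v)=S(\bar u,\bar v)+S(u^\circ,v^\circ).$$

The character bound and $|r|\le1$ give $S(u^\circ,v^\circ)\ge0$. In the inner product of $L^2(V)^2$, Table I gives

$$7S(\bar u,\bar v)=(\bar u,\mathsf D\bar u)+(\bar v,\mathsf D\bar v)-2(\bar u,\mathsf T\bar v), \tag{19}$$

$$\mathsf D=\begin{pmatrix}3\lambda I&0\\0&4\lambda I\end{pmatrix},\qquad \mathsf T=\begin{pmatrix}\mathsf K/8&\epsilon(bI-\mathsf Q)\\ \epsilon(bI-\mathsf Q)&b'I+t\Pi\end{pmatrix}.$$

*3) Local minimality.* The formulas of step 1 give

$$(\mathsf D-\mathsf T)\begin{pmatrix}\epsilon\chi_k\\ \chi_k\end{pmatrix}=\begin{pmatrix}\epsilon(\rho^2/2-1/8)(1-\chi_k)\\ \epsilon^2(\rho^2/2)(1-\chi_k)\end{pmatrix}. \tag{20}$$

So at each column of $Z$, the gradient of $S$ vanishes on the support of that column and is strictly positive off it.

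Next compress $\mathsf D\pm\mathsf T$ to the functions supported on $V_k$. At $\epsilon=0$, the operator $\mathsf D+\mathsf T$ is positive definite. The operator $\mathsf D-\mathsf T$ is block diagonal, with a positive definite first block and the compression of $t(I-\Pi)$ as its second block.

The kernel of that block is spanned by $\chi_k$. Indeed, suppose that $\sum_lc_l\chi_l$ vanishes off $V_k$. Then any $j+1$ of the $2j$ coefficients with $l\ne k$ sum to zero. Since $j+1<2j$, these coefficients are all equal, and hence all zero.

For small $\epsilon$, the compression of $\mathsf D+\mathsf T$ therefore stays positive definite. The compression of $\mathsf D-\mathsf T$ has at most one non-positive eigenvalue, and by (20) that eigenvalue is zero. The right side of (19) is half the sum of the form of $\mathsf D-\mathsf T$ at $\bar u+\bar v$ and the form of $\mathsf D+\mathsf T$ at $\bar u-\bar v$. Hence $S$ is positive semidefinite on the support of each column.

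Write a small feasible perturbation of a column $z$ as $h+h'$, with $h$ on its support and $h'\ge0$ off it. For some $c,C>0$,

$$S(z+h+h')-S(z)\ge c|h'|+S(h)-C|h'|(|h|+|h'|)\ge0.$$

By (4), $Z$ is a local minimum, which proves (a).

*4) Objective values.* The first class alone gives $F(Z)\ge\frac17\cdot\frac1{64}=\frac1{448}$.

For comparison, give each large type the vector $(\chi_k(\omega)/\sqrt D)_{k\le D}$. Give each small type the value $1/\sqrt8$ in coordinate $D+1$, and set all other LFs to zero. This feasible point has

$$L\le\frac{16\lambda^2}7+O(t^2+\epsilon^2),\qquad \Omega=\frac3{28}+\frac{8\rho}7<0.8.$$

Since $16\lambda/7<0.2$, its objective is at most $\lambda$ for small $t$ and $\epsilon$. This proves (b).

*5) Attraction.* All $\hat y_e$ are positive, and every entity has a neighbour in the support of every column. So all denominators are positive at $Z$, and $\Phi$ is continuous there and fixes $Z$. Choose a ball around $Z$ on which $F\ge F(Z)$ and (16) hold, and a smaller ball that $\Phi$ maps into it. By (17), an orbit starting close enough to $Z$ never leaves the smaller ball. Its limit has $G=0$, so it has objective $F(Z)$ by (16). This proves (c). ■

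### B. Reconstruction Ability

Now let the $s$ known entries be independent draws from an arbitrary distribution $\mathbb P$ on $M\times N\times[0,1]$. Let $P_M,P_N$ be its marginals, and put $\nu=|M|+|N|$. For a matrix $W$, define

$$\mathcal R(W)=\mathbb E(y-W_{mn})^2,\qquad \|W\|_{\mathbb P}=\big\|\operatorname{diag}(P_M)^{1/2}\,W\operatorname{diag}(P_N)^{1/2}\big\|_{\rm tr}.$$

If $W$ has entries in $[0,1]$, then $\|W\|_{\mathbb P}\le\sqrt{\operatorname{rank}W}$ [15]. The model predicts $\tilde Y_{mn}=\min(a_m\cdot x_n,1)$.

***Theorem* 6.** Let $B\ge1$, $s\ge\nu$, $1/2<\rho\le1$ and $0<\eta<1$. Set $\lambda=(\nu/(Bs))^{1/3}$, and let $d\ge\lambda^{-2}$. Fix $W$ with entries in $[0,1]$ and $\|W\|_{\mathbb P}\le B$. With probability at least $1-\eta$, every second-order point $Z$ satisfies

$$\mathcal R(\tilde Y)\le\mathcal R(W)+\frac{37}{2\rho-1}\Big(\frac{B^2\nu}s\Big)^{1/3}+4\sqrt{\frac{\ln(2/\eta)}s}+\beta_\rho(Z). \tag{21}$$

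Thus, at points with small $\beta_\rho$, neither $d$ nor the average number of known entries per entity has to grow with the matrix.

The proof uses the offset symmetrization of [19] and two published facts. In the first, $\tau_e$ are independent uniform signs.

- *Contraction* [20]. For $c$-Lipschitz functions $\phi_e$ and any functions $h,f_e$ of a parameter, $\mathbb E\sup[h+\sum\tau_e\phi_e(f_e)]\le\mathbb E\sup[h+c\sum\tau_ef_e]$.
- *Grothendieck's inequality* [21]. For real $c_{mn}$ and unit vectors $u_m,v_n$, the sum $\sum c_{mn}u_m\cdot v_n$ is at most twice its maximum over scalars $u_m,v_n\in\{\pm1\}$.

***Lemma* 4.** Let $\lambda\le1$. Let $\Xi=\sup[\mathcal R(\tilde Y)-\langle\ell_e+o_e\rangle]$, where $\ell_e=(y_e-\tilde Y_{mn})^2$, $o_e=\lambda(|a_m|^2+|x_n|^2)$, and the supremum is over $Z\ge0$ with all $|z_i|^2\le1/(4\lambda)$. Then $\mathbb E\,\Xi\le33\nu/(\lambda^2s)$.

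***Proof of Lemma* 4.** Introduce an independent sample, marked by primes, and write

$$\ell'-\ell-o=(\ell'+o'/2)-(\ell+o/2)-(o+o')/2.$$

Exchanging paired samples at random gives $s\,\mathbb E\,\Xi\le2(I_1+I_2)$, where

$$I_1=\mathbb E\sup\sum_e(\tau_e\ell_e-o_e/4),\qquad I_2=\mathbb E\sup\sum_e(\tau_e/2-1/4)o_e.$$

Condition on the sample. For an entity with $k_i\ge1$ known entries, let $T_i$ be the sum of their signs, so that $\mathbb ET_i^2=k_i$. Since $(T_i-k_i/2)_+\le T_i^2/(2k_i)$,

$$I_2\le\tfrac18\sum_i\mathbb E(T_i-k_i/2)_+\le\nu/16.$$

In $I_1$, contraction replaces $\ell_e$ by $2a_m\cdot x_n$. Apply Grothendieck's inequality to the directions of the LF vectors, and put $\xi_i=\pm2\sqrt\lambda\,|z_i|$. This gives

$$I_1\le\mathbb E\sup_{|\xi_i|\le1}\sum_e\Big(\frac{\tau_e\xi_m\xi_n}\lambda-\frac{\xi_m^2+\xi_n^2}{16}\Big).$$

Write $\xi_m\xi_n=\frac14(\xi_m+\xi_n)^2-\frac14(\xi_m-\xi_n)^2$, and give each part half of the negative term. The functions $\pm x^2/4$ are 1-Lipschitz on $[-2,2]$. By contraction, each part contributes at most

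$$\sum_i\mathbb E\sup_{\xi\in\mathbb R}\Big(\frac{T_i\xi}\lambda-\frac{k_i\xi^2}{32}\Big)\le\frac{8\nu}{\lambda^2}.$$

Hence $s\,\mathbb E\,\Xi\le32\nu/\lambda^2+\nu/8\le33\nu/\lambda^2$. ■

***Proof of Theorem* 6.** Put $h=\sqrt{\ln(2/\eta)/(2s)}$. Changing one sample changes $\Xi$ by at most $3/(2s)$, and $\ell_e\le r_e^2$. By McDiarmid's inequality and Lemmas 1 and 4, with probability at least $1-\eta/2$, every KKT point satisfies

$$\mathcal R(\tilde Y)\le F(Z)+33\nu/(\lambda^2s)+3h/2.$$

Let $\mu=2\lambda/(2\rho-1)$, so that $\lambda_\rho\le\mu$. A singular value decomposition gives a factorization $Z^*$ of $W$, on the entities of positive probability, with $\mathbb E(|a^*_m|^2+|x^*_n|^2)\le2B$. Replace each vector with $\mu|z^*_i|^2>1$ by zero. The cost

$$(y-a^*_m\cdot x^*_n)^2+\mu(|a^*_m|^2+|x^*_n|^2)$$

of a sample does not increase, and it is now at most 3. By Hoeffding's inequality, with probability at least $1-\eta/2$,

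$$\mathrm{OPT}(\mu)\le\mathcal R(W)+2\mu B+3h.$$

Combine both bounds with (5), using $\lambda B=\nu/(\lambda^2s)=(B^2\nu/s)^{1/3}$. ■

## V. Discussions

### A. Connections with Earlier Results

The idea that all local optima of a factorization of fixed width can be within $O(1/d)$ of a convex optimum comes from Mei, Misiakiewicz, Montanari and Oliveira [11]. The case $\rho=1$ of Theorem 1 is its analogue for (1). The new difficulty is that active sign constraints remove different directions for different entities. Identity (11) recovers them at a cost of $1/(2\rho-1)$, and Theorem 5 shows that a cost of this order is unavoidable.

Haeffele and Vidal [13] certify global optimality of a local minimum that has a zero column. Under sign constraints, verifying local minimality in that column is a copositivity problem. The hypotheses of Theorem 1 need only the KKT conditions, one semidefiniteness test and a count of zeros.

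The fully observed counterexamples of Zhang [12] have identically zero rows. Theorem 5 shows that bad local minima persist even when every entity uses more than half of the LFs, if the margin is only of order $\lambda$.

The cube-root rate in (21) is the one that Foygel, Salakhutdinov, Shamir and Srebro [15] obtain for the global solution of a convex problem, with known marginals and an additional logarithm. They obtain a faster rate with smoothed weights, which define a different regularizer from (1).

### B. Limitations

The bounds are certificates for a trained model. We do not prove that $\beta_\rho$ is small for typical data, and we report no experiments. Theorem 5(c) shows that no comparable guarantee can hold for all data and almost every initialization without some condition.

The requirement $d\gtrsim\lambda^{-2}$ is conservative, since (5) needs only $d\gtrsim K/\lambda$ for the observed $K$. Theorem 3 concerns the alternating update without biases and gives no iteration count. For $\delta=0$, its second-order conclusion does not cover limits with a vanishing denominator.

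## VI. Conclusions

For bounded data and positive regularization, the support of a trained NLF model bounds its distance from global optimality. If every entity has density at least $\rho>1/2$, each second-order point has an approximation ratio bounded by a quantity that tends to $1/(2\rho-1)$ as $d$ grows, on every HiDS matrix. This order is optimal, and no constant ratio remains at density one half. The main remaining question is for which data distributions SLF-NMU reaches such densities from a random initialization.
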